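\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=cyan,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\err}{|\hat S\triangle S|}
\DeclareMathOperator{\supp}{supp}

\title{\textbf{Diffuse contamination of blockmodel networks: a critical dimension for trimming and vertex nomination}}
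\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observed networks often contain many vertices that are unrelated to the structure of interest. Peyman, Tang and Lyzinski trim such white noise from an $n$-vertex stochastic blockmodel before performing vertex nomination, and give a guarantee for $m=o(n)$ noise vertices. We determine how large $m$ can be. We consider a full-rank generalized random dot product graph with a fixed number of blocks, located at nondegenerate points in the support of an $s$-dimensional noise distribution, and we let the degree scale $\Delta$ of the clean graph diverge. Suppose that a procedure knows the block positions to within $1/n$ and sees the clean graph only through a summary of $o(n)$ bits. For $s<2$, trimming with $o(n)$ errors is possible if and only if $m=o(n\Delta^{s/(2-s)})$. For $s=2$, there is a sharp threshold at $\log m=\pi_{\min}n\log\Delta$, where $\pi_{\min}$ is the smallest block proportion. For $s>2$, trimming is possible for every $m$. A polynomial-time spectral method attains all three limits. For dense graphs with constant edge correlation, we also find the limits of computationally unrestricted nomination schemes that see the entire clean graph. The thresholds become $\log m=c_1n$ for $s<2$ and $\log m=c_2n^2$ for $s=2$, with explicit constants, and again there is no threshold for $s>2$.
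\end{abstract}

\section{Introduction}

Networks in the social and biological sciences are rarely observed in isolation from their surroundings. A group of users sits inside a much larger social platform, and a brain region inside a much larger connectome. Before inference can proceed on the part of interest, the rest often has to be identified and removed. This is particularly so in \emph{vertex nomination} (VN) \cite{fishkind,agterberg}, where vertices of interest in a graph $G_1$ are used to rank the vertices of a second graph $G_2$, and every extraneous vertex of $G_2$ competes for a place at the top of the list.

Peyman, Tang and Lyzinski \cite{ptl} model extraneous vertices as \emph{diffuse noise}. An $n$-vertex stochastic blockmodel is written as a generalized random dot product graph, and $m$ further vertices are added whose latent positions are uniform on a convex set. They show that, when $m=o(n)$, a robust $K$-means clustering of the spectral embedding labels the blockmodel vertices correctly while retaining $o(n)$ noise vertices. Their experiments, however, use values of $m$ comparable to $n$. It is natural to ask how far the condition $m=o(n)$ can be relaxed, by their method or by any other.

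The answer depends on a feature of graph data that ordinary contaminated samples lack: a noise vertex is also an additional measurement of every other vertex. If the sparsity factor is $\nu$, the degrees in $G_2$ are of order $D=(n+m)\nu$, and latent positions can be resolved to within $D^{-1/2}$. When the noise has dimension $s$, the number of noise vertices that cannot be resolved from a block is therefore about
\[
\mu=mD^{-s/2}.
\]
For large $m$ this increases if $s<2$, levels off if $s=2$, and decreases if $s>2$. At $s=2$ a second obstruction takes over, namely clumps of noise vertices that form by chance and imitate an entire block.

We prove that these two obstructions determine the limits of trimming. Table \ref{tab} summarizes the resulting thresholds. Its first row concerns procedures which, like the trimming method of \cite{ptl}, use $G_1$ only through a short summary such as an estimated block probability matrix. Its second row concerns arbitrary schemes, which can also exploit the correlation between individual edges of the two graphs.

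\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & $s<2$ & $s=2$ & $s>2$\\
\midrule
Model-space trimming, $\Delta=n\nu\to\infty$ & $m\asymp n\Delta^{s/(2-s)}$ & $\log m\sim\pi_{\min}n\log\Delta$ & none\\
Any VN scheme, dense correlated pair & $\log m\sim c_1n$ & $\log m\sim c_2n^2$ & none\\
\bottomrule
\end{tabular}
\caption{The amount of diffuse noise at which consistency is lost, under Assumptions \ref{as1} and \ref{as2}. See Theorems \ref{thm:dim} and \ref{thm:vn}.}
\label{tab}
\end{table}

Below the thresholds in the first row, and provided $m\ge n$ or $D\gg\log n$, we show that the optimal number of errors in trimming from $G_2$ is of order $\mu\log^{s/2}(n/\mu)$. One consequence is that difficulty is not monotone in the amount of contamination. For $s=3$ and $\Delta=\sqrt n$, exact trimming of $n^\zeta$ noise vertices is possible for $\zeta<3/4$, impossible for $3/4\le\zeta\le3/2$, and possible again for $\zeta>3/2$.

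\subsection{Trimming and vertex nomination}

Adversarial contamination was introduced to VN in \cite{agterberg}, building on the outlier model of \cite{cai}, and \cite{ptl} is our motivating work on diffuse noise. There is by now a detailed theory of community detection with arbitrarily corrupted vertices \cite{cai,liumoitra,ding}. That theory permits a much stronger adversary, but requires the corrupted vertices to be a minority. Our interest is mainly in the case where they are almost the whole graph. The row-wise accuracy of spectral embeddings that underlies the calculation above is well understood \cite{grdpg,xie}.

For Euclidean data, separating clusters from a uniform background is a classical problem \cite{byers,liubarbu}, although there the clusters do not become tighter as background points are added. Our algorithm is assembled from existing ideas: nearest-neighbor clutter removal \cite{byers}, retention of a prescribed number of points \cite{cuesta}, sample splitting \cite{mcsherry}, out-of-sample embedding \cite{oos}, and degree regularization \cite{llv}. The count of chance clumps is a scan statistic calculation of the kind found in \cite{penrose}.

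The second row of Table \ref{tab} is related to subgraph matching. In \cite{sussman}, a sufficiently correlated copy of a dense $G_1$ is located in an independent-edge host graph when $\log m=o(n)$. A sharp threshold for locating an induced subgraph of an Erd\H{o}s--R\'enyi graph is given in \cite{shiu}, and partially correlated graphs are treated in \cite{huang}. The role of the edgewise mutual information is familiar from \cite{wxy}, and that of the least identifiable part of a planted graph from \cite{mossel}. What is added here is the effect of the latent geometry of the host, which changes the constant for $s<2$, changes the order of $\log m$ for $s=2$, and removes the threshold for $s>2$.

\section{Background}

We first describe the contamination model, and then the class of procedures to which our lower bounds apply. Limits are taken as $n\to\infty$, and ``with high probability'' means with probability tending to one. The closed Euclidean ball is denoted $\ball(x,r)$. Constants $c,C>0$ do not depend on $n$, $m$ or $\nu$, and may change between occurrences.

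\subsection{The contaminated Stochastic Blockmodel}

Fix $d=p+q$, and let $I_{p,q}$ be the diagonal matrix with $p$ entries $+1$ and $q$ entries $-1$. Fix a compact set $\mathcal X\subset\RR^d$ with $x^\top I_{p,q}y\in[0,1]$ for all $x,y\in\mathcal X$. If $\bX$ has rows $X_i\in\mathcal X$ and $\nu\in(0,1]$, the generalized random dot product graph $\mathrm{GRDPG}(\bX,\nu)$ \cite{grdpg} has independent edges with probabilities $\nu X_i^\top I_{p,q}X_j$. It is a stochastic blockmodel (SBM) \cite{holland} when the rows take finitely many values. The following is the model of \cite[Section 3.3]{ptl}, with fixed block sizes and a general noise distribution.

\begin{definition}[Diffusely contaminated SBM pair]
Let $z_1,\dots,z_K\in\mathcal X$, let $\bB=[z_k^\top I_{p,q}z_l]$, and let $H$ be a distribution on $\mathcal X$. Put $N=n+m$. The pair $(G_1,G_2)$ is generated as follows.
\begin{itemize}
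\item[i.] $G_1$ is an SBM on $[n]$ with edge probabilities $\nu\bB$ and known blocks of sizes $n_1,\dots,n_K$.
\item[ii.] A uniformly random injection $\phi^*:[n]\to[N]$ places the vertices of $G_1$ in $G_2$. Its image $S$ is the set of \emph{signal} vertices, and the image of block $k$ is $S_k$. The other $m$ vertices are \emph{noise}.
\item[iii.] We set $X_i=z_k$ for $i\in S_k$, and draw $X_i$ independently from $H$ for $i\notin S$. Then $G_2\sim\mathrm{GRDPG}(\bX,\nu)$.
\item[iv.] Given $\phi^*$ and $\bX$, all edge indicators in the two graphs are independent, except that those of a pair $e$ in $G_1$ and of $\phi^*(e)$ in $G_2$ have correlation $\rho\in[0,1]$.
\end{itemize}
The adjacency matrices of $G_1$ and $G_2$ are denoted $\bA^{(1)}$ and $\bA$.
\end{definition}

We hold $K$ and $H$ fixed, assume $n_k/n\to\pi_k>0$, and let $m\ge1$ and $\nu$ vary with $n$. We also fix distinct \emph{nominal} positions $z^0_1,\dots,z^0_K\in\mathcal X$, with block probability matrix $\bB^0$. The true positions $z=(z_1,\dots,z_K)$ are \emph{admissible} if $\|z_k-z_k^0\|\le1/n$ for all $k$. Up to logarithms, this tolerance is the accuracy with which $\bB$ is estimated from a dense $G_1$ in \cite[Theorem 1]{ptl}.

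\begin{assumption}\label{as1}
We have $D=N\nu\to\infty$. The vectors $z^0_k$ span $\RR^d$, and so does $\supp H$. Moreover $H$ has \emph{dimension} $s>0$, in the sense that for some $L\ge1$,
\[
H(\ball(x,r))\le Lr^s\quad(x\in\RR^d,\ r>0),\qquad H(\ball(x,r))\ge r^s/L\quad(x\in\supp H,\ 0<r\le1).
\]
\end{assumption}

The uniform distribution on a compact convex set of dimension $s$ has dimension $s$ in this sense. We write $\kappa=\max_{x\in\mathcal X}\|x\|$. By the spanning conditions, there is a constant $\sigma>0$ such that, for large $n$ and all $m$,
\begin{equation}\label{eq:sigma}
\Sigma:=\frac1N\Big(\sum_kn_kz_kz_k^\top+m\int xx^\top\,dH(x)\Big)\succeq\sigma^2I_d .
\end{equation}
For the lower bounds we need the noise to reach the blocks, and the blocks to have nondegenerate edge probabilities.

\begin{assumption}\label{as2}
Each $z_k^0$ lies in $\supp H$, and there is $\eta>0$ such that $\eta\|y\|\le(z_k^0)^\top I_{p,q}y\le1-\eta$ for all $k$ and all $y\in\mathcal X$.
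\end{assumption}

For example, this holds if $q=0$, $H$ is uniform on the positive orthant $\mathcal X$ of the unit ball, and the $z_k^0$ are interior points of $\mathcal X$.

\subsection{Trimming procedures}

\begin{definition}[Trimming procedure]
A \emph{procedure} is a possibly randomized rule that observes $G_2$ and outputs a set $\hat S\subset[N]$. It may depend on $H$, $z^0$, $\nu$, $\rho$ and the block sizes. It may also receive a \emph{message}, which is an arbitrary function of $(G_1,G_2,\phi^*,\bX)$ taking at most $e^\beta$ values. It is a \emph{model-space} procedure if $\beta=o(n)$. It is \emph{consistent} if $\err=o_\PP(n)$, and \emph{exact} if $\PP(\hat S=S)\to1$, for every admissible sequence $z$.
\end{definition}

\begin{rem}
The trimming stages of \cite{ptl} use $G_1$ through an estimated block probability matrix and a cluster radius. If each of these numbers is stored to $O(\log n)$ bits, they form a message with $\beta=O(\log n)$.
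\end{rem}

Our results are stated in terms of $\mu=mD^{-s/2}$ and, when $\mu=o(n)$, of
\[
\Lambda=\log\frac n\mu,\qquad\psi=\mu\Lambda^{s/2},\qquad\gamma=\frac{\log N}{n\Lambda}.
\]
Here $\psi$ will be the optimal number of errors, and $\gamma$ describes the size, as a fraction of $n$, of the largest block that the noise can imitate. Since $\Lambda=\log(n/m)+\frac s2\log D$, the condition $\Lambda=o(D)$ used below holds whenever $m\ge n$ or $D\gg\log n$.

\section{The limits of regularization in VN}

We begin with a trimming method and its guarantee, and then show that the guarantee cannot be improved. The proofs are collected in Appendix \ref{app}.

\subsection{Diffuse noise regularization}\label{sec:alg}

As in \cite{ptl}, we embed the graph, locate $K$ centers, and trim the vertices that are far from all of them. When $m\gg n$ the blocks carry a vanishing share of the vertices, so we locate them by their local density at the scale $D^{-1/2}$. The method takes $n,\nu,d,K$ and constants $\epsilon,\theta,\omega>0$ as input. It needs neither $s$ nor the form of $H$.

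\begin{itemize}
\item[1.] Assign each vertex of $G_2$ independently to $R_1$, $R_2$ or $R_0$, with probabilities $\epsilon$, $\epsilon$ and $1-2\epsilon$. Let $N_g=|R_g|$.
\item[2.] For $g=1,2$, delete from $G_2[R_g]$ all edges at vertices whose degree in that subgraph exceeds $2N_g\nu$. Let the columns of $\bU_g\in\RR^{N_g\times d}$ be orthonormal eigenvectors for the $d$ eigenvalues of largest modulus of the resulting adjacency matrix. For $j\in R_g$, let $w_j$ be row $j$ of $\sqrt{N_g}\,\bU_g$ if that row has norm at most $\omega$, and let $w_j=0$ otherwise.
\item[3.] For $g=1,2$ and $i\notin R_g$, compute the embedding
\[
Y_i^g=\frac1{N_g\nu}\sum_{j\in R_g}A_{ij}w_j .
\]
For $i\in R_0$, put $Y_i=(Y_i^1,Y_i^2)\in\RR^{2d}$.
\item[4.] For $i\in R_0$, let $r_i$ be the least $r$ such that $\|Y_j-Y_i\|\le r$ for at least $\theta n$ vertices $j\in R_0$. For $k=1,\dots,K$ in turn, let $v_k$ minimize $r_i$ among those $i\in R_0$ with $\|Y_i-Y_{v_l}\|>D^{-1/4}$ for all $l<k$.
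\item[5.] Put $g(i)=2$ for $i\in R_1$ and $g(i)=1$ otherwise. Give vertex $i$ the score $\min_k\|Y_i^{g(i)}-Y_{v_k}^{g(i)}\|$, and label it by the minimizing $k$. Let $\hat S$ consist of the $n$ vertices with the smallest scores.
\end{itemize}

Ties are broken arbitrarily, and the output is arbitrary if a step is undefined. The running time is polynomial in $N$. Let $\mathcal R$ be $\err$ plus the number of mislabeled vertices in $\hat S\cap S$, minimized over permutations of the labels.

\begin{theorem}\label{thm:upper}
Suppose that Assumption \ref{as1} holds, that $\mu=o(n)$, and that $\limsup\gamma<\pi_{\min}$. Choose the constants so that $\limsup\gamma<\theta<(1-2\epsilon)\pi_{\min}$ and $\omega\ge4\kappa\sqrt d/\sigma$. Then $\mathcal R=o_\PP(n)$ for every admissible sequence $z$. If also $\Lambda=o(D)$, then $\mathcal R=O_\PP(\psi)$, so that $\mathcal R=0$ with high probability when $\psi\to0$.
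\end{theorem}

\begin{rem}\label{rem:keep}
In the guarantee of \cite{ptl}, no signal vertex is lost. Suppose that, in addition to the hypotheses for consistency above, $\log n=o(D)$ and $\mu\log^{s/2}n=o(n)$. If Step 5 instead retains all scores up to $C\sqrt{\log n/D}$, for a large constant $C$, then with high probability every signal vertex is retained and correctly labeled, and only $o_\PP(n)$ noise vertices are retained.
\end{rem}

\subsection{Lower bounds for trimming}

The three parts of the next theorem address the rate $\psi$, the condition on $\mu$, and the condition on $\gamma$, respectively. They hold for each $H$ satisfying the assumptions, and not only for a least favorable one.

\begin{theorem}\label{thm:lower}
Under Assumptions \ref{as1} and \ref{as2}, the following hold for every procedure.
\begin{itemize}
\item[i.] Let $z=z^0$, $\mu=o(n)$, $\Lambda=o(D)$ and $\beta=O(\psi)$. If $\psi\to\infty$, then for each $\delta>0$ there is $c>0$ with $\liminf\PP(\err>c\psi)\ge1-\delta$. If $\liminf\psi>0$, then $\liminf\PP(\hat S\ne S)>0$.
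\item[ii.] Let $z=z^0$. If $\liminf\mu/n>0$ and $\beta=o(n)$, there is $c>0$ with $\liminf\PP(\err>cn)\ge1/2$. If $\mu/n\to\infty$, $\beta=O(n)$, and $|\hat S|\le\ell$ for some $\ell=o(\mu)$, then $|\hat S\cap S|=o_\PP(n)$.
\item[iii.] Let $\mu=o(n)$, $\liminf\gamma>\pi_k$, $\beta=O(n)$, and $|\hat S|\le\ell$ for some $\ell=e^{O(n)}$. Then there is an admissible sequence $z$ for which $\PP(\hat S\cap S_k\neq\emptyset)\to0$.
\end{itemize}
\end{theorem}

Part iii shows that the transition in $\gamma$ is abrupt. Below $\pi_{\min}$, a list of $n$ vertices contains almost all of the signal. Above it, a list of exponential length fails to contain even one vertex of the smallest block.

\subsection{The critical dimension}

Solving the conditions on $\mu$ and $\gamma$ for $m$ gives the first row of Table \ref{tab}.

\begin{theorem}\label{thm:dim}
Suppose that Assumptions \ref{as1} and \ref{as2} hold and that $\Delta=n\nu\to\infty$.
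\begin{itemize}
\item[i.] If $s<2$, a consistent model-space procedure exists if and only if $m=o(n\Delta^{s/(2-s)})$.
\item[ii.] If $s=2$, one exists if $\limsup\frac{\log m}{n\log\Delta}<\pi_{\min}$, and none exists if $\liminf\frac{\log m}{n\log\Delta}>\pi_{\min}$.
\item[iii.] If $s>2$, one exists for every sequence $m$.
\end{itemize}
In each positive case the method of Section \ref{sec:alg}, with constants as in Theorem \ref{thm:upper}, has $\mathcal R=o_\PP(n)$.
\end{theorem}

Consider the dense, balanced two-block model simulated in \cite{ptl}, with $B_{11}=0.7$, $B_{12}=0.2$ and $B_{22}=0.3$, and place its two latent positions in the interior of the quarter disc. If the noise is uniform on the segment joining them, it can be trimmed precisely when $m=o(n^2)$. If it is uniform on the quarter disc, the threshold is $m=n^{(1/2+o(1))n}$.

Above the critical dimension, an adversary who wishes to prevent exact trimming must take care not to add too many vertices.

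\begin{corollary}\label{cor}
Under Assumptions \ref{as1} and \ref{as2}, let $s>2$, $\Delta=n^a$ with $0<a<2/s$, and $m=\lceil n^\zeta\rceil$ with $\zeta\ge0$. An exact procedure that receives no message exists if and only if
\[
\zeta<\frac{as}2\qquad\text{or}\qquad\zeta>\frac{s(1-a)}{s-2}.
\]
\end{corollary}

\begin{rem}
Theorem \ref{thm:upper} does not require $\Delta\to\infty$. If $s=3$, $\nu=n^{-2}$ and $m=n^7$, then $\mu\sim n^{-1/2}$, and all blocks are recovered exactly from $G_2$. The uncontaminated graph has a bounded expected number of edges, so here it is the contamination that makes recovery possible.
\end{rem}

\subsection{Nominating with the edges of the clean graph}

When $\rho>0$, the graph $G_1$ says more about $S$ than a short summary can convey. We now allow an arbitrary \emph{nomination scheme}, which has the same prior knowledge as a procedure, observes both graphs, and ranks the vertices of $G_2$ for each $u\in[n]$. Treating the blocks of $G_1$ as known is harmless for dense graphs, where they can be recovered exactly \cite{mcsherry}.

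Let $\mathcal I_{kl}$ be the mutual information between two Bernoulli$(B^0_{kl})$ variables with correlation $\rho$. For nonempty $T\subset[K]$, define
\[
\pi(T)=\sum_{k\in T}\pi_k,\qquad\Phi(T)=\frac12\sum_{(k,l)\in[K]^2:\ k\in T\text{ or }l\in T}\pi_k\pi_l\,\mathcal I_{kl}.
\]
To first order, $n^2\Phi(T)$ is the information carried by the vertex pairs that touch the blocks in $T$. Set
\[
c_1=\frac2{2-s}\min_{T\ne\emptyset}\frac{\Phi(T)}{\pi(T)}\quad(s<2),\qquad c_2=\min_{T\ne\emptyset}\frac{\Phi(T)}{|T|}.
\]

\begin{theorem}\label{thm:vn}
Suppose that Assumptions \ref{as1} and \ref{as2} hold, that $\nu=1$, and that $\rho\in(0,1)$ is fixed.
\begin{itemize}
\item[i.] Suppose that $s<2$ and $\limsup n^{-1}\log m<c_1$, or that $s=2$ and $\limsup n^{-2}\log m<c_2$, or that $s>2$. Then there is a scheme which, for every admissible sequence $z$, ranks $\phi^*(u)$ first for all but $o_\PP(n)$ vertices $u$.
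\item[ii.] Suppose that $s<2$ and $\liminf n^{-1}\log m>c_1$, or that $s=2$ and $\liminf n^{-2}\log m>c_2$. Then there is $\alpha>0$ with the following property. For every scheme there is an admissible sequence $z$ under which, with high probability, the rank of $\phi^*(u)$ exceeds $e^{\alpha n}$ for at least $\alpha n$ vertices $u$.
\end{itemize}
\end{theorem}

The two denominators reflect the two obstructions. For $s<2$, each signal vertex has about $m^{1-s/2}$ rivals, so the cost of locating a set of blocks is proportional to its number of vertices. For $s=2$, one vertex of a block essentially locates the rest, so the cost is about $\log m$ per block.

\section{Discussion and Future Work}

Within the model considered here, the condition $m=o(n)$ in \cite{ptl} can be relaxed a long way, and the dimension of the noise decides how far. Noise of dimension at most two eventually defeats trimming. Noise of higher dimension does not, as long as the clean degrees diverge. The exponential thresholds are of course not realistic network sizes. Their practical meaning is that diffuse contamination is a threat to consistency chiefly when it is concentrated near a set of dimension less than two.

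Several questions remain. We have not determined the leading constant in the rate $\psi$, or the behavior exactly at the exponential thresholds. Theorem \ref{thm:vn} is restricted to dense graphs and uses an exhaustive search, and we do not know whether an efficient scheme can use the edge correlation to go substantially beyond $n\Delta^{s/(2-s)}$ when $s<2$. It would also be interesting to treat noise that does not span the latent space, and degree-corrected blocks, which are rays rather than points.

\appendix

\section{Supporting results and proofs}\label{app}

Throughout, $n$ is taken sufficiently large.

\subsection{Consistency of the trimming method}

We use the following case of \cite[Theorem 2.1]{llv}. Consider a graph on $N'$ vertices with independent edges of probabilities $p_{ij}$, and let $\bar d=N'\max p_{ij}$. With probability at least $1-1/N'$, if edges incident to any set of at most $10N'/\bar d$ vertices are deleted, and the resulting graph has maximum degree $d'$, then its adjacency matrix is within $C(\sqrt{\bar d}+\sqrt{d'})$ of the original expected adjacency matrix in spectral norm.

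For $g=1,2$, let $\mathcal F_g$ be the $\sigma$-field generated by $\phi^*$, the partition in Step 1, the latent positions in $R_g$, and $G_2[R_g]$. Define
\[
\bM_g=\frac1{N_g}\sum_{j\in R_g}w_jX_j^\top I_{p,q},
\]
so that $\EE[Y_i^g\mid\mathcal F_g,X_i]=\bM_gX_i$ for $i\notin R_g$. We will not need to estimate $\bM_g$, only to know that it is well conditioned.

\begin{lemma}\label{lem:M}
Let $\mathcal E_g\in\mathcal F_g$ be the event that $N_g\ge\epsilon N/2$ and $\|\bM_gx\|\ge\sigma\|x\|/2$ for all $x\in\RR^d$. Then $\PP(\mathcal E_g)\to1$.
\end{lemma}

\begin{proof}
Let $\bX_g$ contain the rows of $\bX$ indexed by $R_g$. By Chebyshev's inequality, $N_g/N\to\epsilon$ and $\bX_g^\top\bX_g/N_g-\Sigma\to0$ in probability. By Eq.~\eqref{eq:sigma}, we may therefore condition on $N_g\ge\epsilon N/2$ and on a value of $\bX_g$ with $\bX_g^\top\bX_g\succeq0.9\sigma^2N_gI_d$. The matrix $\bP=\nu\bX_gI_{p,q}\bX_g^\top$ then has the same column space as $\bX_g$, and its $d$ nonzero eigenvalues have modulus at least $0.9\sigma^2N_g\nu$.

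By Chernoff's bound, each degree in $G_2[R_g]$ exceeds $2N_g\nu$ with probability at most $e^{-N_g\nu/3}$. By Markov's inequality, with high probability at most $1/\nu$ degrees do so. Since $\bar d\le N_g\nu$, the result quoted above applies. As the diagonal of $\bP$ has norm at most $\nu$, the matrix $\bA'$ used in Step 2 satisfies $\|\bA'-\bP\|\le C\sqrt{N_g\nu}$ with high probability.

Let $\Pi=\bU_g\bU_g^\top$. Weyl's inequality gives $\|(I-\Pi)\bA'\|\le\|\bA'-\bP\|$, and so $\|(I-\Pi)\bP\|\le2\|\bA'-\bP\|$. Hence $\|(I-\Pi)y\|\le CD^{-1/2}\|y\|$ for all $y$ in the column space of $\bP$. For a unit vector $x$, take $y=\bX_gI_{p,q}x$. It follows that $\|\bU_g^\top y\|\ge\frac34\sigma\sqrt{N_g}$.

Since $\|\bU_g\|_F^2=d$, at most $dN_g/\omega^2$ rows are replaced by zero in Step 2. Let $y'$ agree with $y$ on these rows and vanish elsewhere. Then $\|y'\|\le\kappa\sqrt{dN_g}/\omega\le\frac14\sigma\sqrt{N_g}$. The claim follows because $\bM_gx=N_g^{-1/2}\bU_g^\top(y-y')$.
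\end{proof}

\begin{lemma}\label{lem:tail}
On $\mathcal E_g$, the following hold for $i\notin R_g$ and $t\ge1$:
\begin{align}
\PP\big(\|Y_i^g-\bM_gX_i\|>t/\sqrt D\ \big|\ \mathcal F_g,X_i\big)&\le Ce^{-c\min(t^2,\,t\sqrt D)},\label{eq:tail}\\
\sup_y\ \PP\big(\|Y_i^g-y\|\le t/\sqrt D\ \big|\ \mathcal F_g\big)&\le Ct^sD^{-s/2}\qquad\text{if }i\notin S.\label{eq:small}
\end{align}
\end{lemma}

\begin{proof}
Each coordinate of $Y_i^g-\bM_gX_i$ is conditionally a sum of independent centered terms, each bounded by $C/D$, with total variance at most $C/D$. Bernstein's inequality gives Eq.~\eqref{eq:tail}.

For $j\ge0$, let $O_j=\{x:\|\bM_gx-y\|\le2^{j+1}t/\sqrt D\}$. On $\mathcal E_g$ this set lies in a ball of radius $C2^jt/\sqrt D$, so $H(O_j)\le C2^{js}t^sD^{-s/2}$. Suppose $j\ge1$ and $X_i\in O_j\setminus O_{j-1}$. Then $\|Y_i^g-y\|\le t/\sqrt D$ forces $\|Y_i^g-\bM_gX_i\|>2^{j-1}t/\sqrt D$, which has probability at most $Ce^{-c2^j}$. A noise position has conditional law $H$, so summing over $j$ gives Eq.~\eqref{eq:small}.
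\end{proof}

The next lemma shows that Step 4 is not misled by clumps of noise. Write $\xi_k=(\bM_1z_k,\bM_2z_k)$.

\begin{lemma}\label{lem:rep}
Under the hypotheses of Theorem \ref{thm:upper}, there is a constant $t_0$ such that, with high probability and after reordering, $\|Y_{v_k}-\xi_k\|\le3t_0/\sqrt D$ for all $k$.
\end{lemma}

\begin{proof}
Choose $\delta>0$ with $\limsup\gamma<\theta-\delta$ and $\theta+\delta<(1-2\epsilon)\pi_{\min}$. Condition on $\mathcal F_1$ and $\mathcal F_2$, and work on $\mathcal E_1\cap\mathcal E_2$. The vectors $Y_i$, $i\in R_0$, are then independent and obey Lemma \ref{lem:tail}.

Call $i\in S_k\cap R_0$ \emph{typical} if $\|Y_i-\xi_k\|\le t_0/\sqrt D$. By Eq.~\eqref{eq:tail}, we can choose $t_0\ge1$ so that each signal vertex in $R_0$ is atypical with probability at most $\delta/2$. With high probability, at most $\delta n$ of them are atypical, and every block has at least $\theta n$ typical vertices. Every typical vertex then has $r_i\le2t_0/\sqrt D$.

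Let $h=\lceil(\theta-\delta)n\rceil$. If some ball of radius $2t_0/\sqrt D$ contains $h$ embedded noise vertices, then one of them has $h-1$ others within distance $4t_0/\sqrt D$. By Eq.~\eqref{eq:small}, this has probability at most
\[
m\binom m{h-1}\big(CD^{-s/2}\big)^{h-1}\le N\Big(\frac{C\mu}n\Big)^{h-1}=\exp\big\{(\gamma-\theta+\delta+o(1))\,n\Lambda\big\}\to0 .
\]
Thus, with high probability, every ball of radius $2t_0/\sqrt D$ containing at least $\theta n$ embedded vertices contains a typical one. Consequently, $r_i\le2t_0/\sqrt D$ implies that $Y_i$ is within $3t_0/\sqrt D$ of some $\xi_k$.

Suppose that $Y_{v_1},\dots,Y_{v_{k-1}}$ are within $3t_0/\sqrt D$ of distinct centers. The centers $\xi_l$ are separated by a constant, so a typical vertex of a remaining block is eligible in Step 4. Hence $r_{v_k}\le2t_0/\sqrt D$, and $Y_{v_k}$ is within $3t_0/\sqrt D$ of a center. This center is a new one, because $6t_0/\sqrt D<D^{-1/4}$. Induction completes the proof.
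\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper} and Remark \ref{rem:keep}]
Let $3t_0\le t=o(\sqrt D)$. Call $i\in S_k$ \emph{bad} if $\|Y_i^{g(i)}-\bM_{g(i)}z_k\|>t/\sqrt D$. Call a noise vertex $i$ \emph{bad} if $\|Y_i^{g(i)}-\bM_{g(i)}z_k\|\le3t/\sqrt D$ for some $k$. All other vertices are \emph{good}. Let $U_1$ and $U_2$ count the bad signal and bad noise vertices. By Lemma \ref{lem:tail},
\[
\EE[U_1\mathbf 1_{\mathcal E_1\cap\mathcal E_2}]\le Cne^{-ct^2},\qquad\EE[U_2\mathbf 1_{\mathcal E_1\cap\mathcal E_2}]\le C\mu t^s .
\]
On the events of Lemmas \ref{lem:M} and \ref{lem:rep}, good signal vertices have the correct label and score at most $2t/\sqrt D$, whereas good noise vertices have score greater than $2t/\sqrt D$. If $\hat S$ contains a good noise vertex, it therefore contains all good signal vertices, and $|S\setminus\hat S|\le U_1$. Otherwise $|\hat S\setminus S|\le U_2$. Since $|\hat S|=|S|$, in both cases
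\[
\mathcal R\le3(U_1+U_2)=O_\PP\big(ne^{-ct^2}+\mu t^s\big).
\]
Taking $t^2=\min(\Lambda,\sqrt D)$ makes this $o_\PP(n)$, because $\mu=ne^{-\Lambda}$ and $\Lambda\to\infty$. If $\Lambda=o(D)$, taking $t^2=\Lambda/c$ makes it $O_\PP(\psi)$. For Remark \ref{rem:keep}, take $t^2$ to be a large multiple of $\log n$, so that $U_1=0$ with high probability and $U_2=o_\PP(n)$.
\end{proof}

\subsection{Impossibility of trimming}

Each lower bound moves some latent positions slightly, to a configuration $\bX'$ from which $S$ cannot be identified even if $\bX'$ is observed. We first bound the cost of such a move.

Let $\Theta$ collect $\phi^*$, $z$, $\bX$, $\bX'$, any variables used to construct $\bX'$, and the independent randomness of the procedure. Under both $\PP$ and $\QQ$ the law of $\Theta$ is the same. Given $\Theta$, we have $G_2\sim\mathrm{GRDPG}(\bX,\nu)$ under $\PP$ and $G_2\sim\mathrm{GRDPG}(\bX',\nu)$ under $\QQ$. Let $Z=\log(d\PP/d\QQ)$ for the pair $(\Theta,G_2)$.

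\begin{lemma}\label{lem:change}
Under Assumptions \ref{as1} and \ref{as2}, there is $r_0>0$ with the following property. Suppose $\bX'$ differs from $\bX$ in at most $u$ rows, each of which is moved by at most $r$ to a point of $\mathcal X$ within $r_0$ of a nominal position. Then, for $\tau>0$,
\begin{equation}\label{eq:Z}
\PP(Z>\tau)\le\frac{CuDr^2+1}\tau .
\end{equation}
Let $E$ be an event determined by $\Theta$ and $\hat S$, and suppose that $\QQ(E)\le\bar q$ whenever the message is held at a fixed value. Then
\begin{equation}\label{eq:change}
\PP(E)\le\frac{CuDr^2+1}\tau+e^{\tau+\beta}\,\bar q .
\end{equation}
\end{lemma}

\begin{proof}
Let $p_{ij}$ and $p'_{ij}$ be the edge probabilities under the two laws. The Kullback--Leibler divergence of this edge is at most $(p_{ij}-p'_{ij})^2/(p'_{ij}(1-p'_{ij}))$. Suppose row $i$ is moved. For small $r_0$, Assumption \ref{as2} gives $p'_{ij}\ge c\nu\|X_j'\|$ and $1-p'_{ij}\ge c$. If row $j$ is not moved, then $|p_{ij}-p'_{ij}|\le\nu r\|X'_j\|$, and the divergence is zero when $X_j'=0$. If row $j$ is moved, then $|p_{ij}-p'_{ij}|\le2\kappa\nu r$, and $\|X'_j\|\ge c$ because the nominal positions are nonzero. In either case the divergence is at most $C\nu r^2$.

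At most $uN$ pairs are affected, so $\EE_\PP Z\le CuDr^2$. Also $\PP(Z<-t)\le e^{-t}$ for $t>0$, so the negative part of $Z$ has mean at most one. Markov's inequality for the positive part gives Eq.~\eqref{eq:Z}.

Let $E_w$ be the event $E$ with the message held at $w$. Then $E\subset\bigcup_wE_w$ and $\PP(E_w\cap\{Z\le\tau\})\le e^\tau\QQ(E_w)$. Summing over $w$ gives Eq.~\eqref{eq:change}.
\end{proof}

Our first construction moves a few noise vertices onto a block.

\begin{lemma}\label{lem:swap}
Let $z=z^0$ and $1\le j<n_1/6$. Let $\mathcal A$ be the event that at least $j$ noise positions lie in $\ball(z_1,r)$, and suppose that $\PP(\mathcal A)>0$. Then every procedure satisfies
\[
\PP\big(\err\le j/2\ \big|\ \mathcal A\big)\le\frac{C(Dr^2+1)}{\log(n_1/6j)}+e^\beta\Big(\frac{6j}{n_1}\Big)^{j/4}.
\]
\end{lemma}

\begin{proof}
Work conditionally on $\mathcal A$. Choose a uniformly random set $J$ of $j$ noise vertices with positions in the ball, and obtain $\bX'$ by moving them to $z_1$. Let $W=S_1\cup J$. The construction is invariant under relabeling the vertices of $G_2$, and permutations of $W$ leave $(\bX',W)$ unchanged. Given $(\bX',W)$, the set $J$ is therefore a uniform $j$-subset of $W$. Under $\QQ$, with the message fixed, it is conditionally independent of $\hat S$.

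If $\err\le j/2$, then $W\setminus\hat S$ has at most $3j/2$ elements and contains at least half of $J$. A union bound over subsets of the $j$ draws shows that this has $\QQ$-probability at most $2^j(3j/2n_1)^{j/2}=(6j/n_1)^{j/2}$. Apply Eq.~\eqref{eq:change} with $u=j$ and $\tau=\frac j4\log(n_1/6j)$.
\end{proof}

The other two constructions disguise a nonempty set $T$ of blocks as noise. For $y\in\supp H$, call $\mathcal C_y=\ball(y,D^{-1/2})$ the \emph{cell} at $y$, so that $\mu/L\le mH(\mathcal C_y)\le L\mu$. For $k\in T$ and $i\in S_k$, we draw $X_i'$ independently from $H$ conditioned on $\mathcal C_{z_k}$. All other rows are unchanged. Lemma \ref{lem:change} then applies with $uDr^2\le n$. The two constructions differ in the choice of $z$.
\begin{itemize}
\item[i.] \emph{Fixed cells.} Take $z=z^0$.
\item[ii.] \emph{Random cells.} For $k\in T$, let $\mathcal Z_k$ be a maximal $3D^{-1/2}$-separated subset of $\supp H\cap\ball(z_k^0,1/n)$. Independently for each $k\in T$, choose $z_k=y\in\mathcal Z_k$ with probability proportional to $H(\mathcal C_y)^{n_k}$. For $k\notin T$, take $z_k=z_k^0$.
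\end{itemize}
In each construction the cells involved are pairwise disjoint, and none contains the position of a block outside $T$. Let $\mathcal G$ be generated by $\bX'$ and the restriction of $\phi^*$ to the blocks outside $T$. Write $S_T=\bigcup_{k\in T}S_k$.

\begin{lemma}\label{lem:hide}
Let $\mathcal L$ be a random set of at most $\ell$ vertices that is conditionally independent of $(z,\phi^*)$ given $\mathcal G$. With fixed cells, for every integer $j\ge1$,
\begin{equation}\label{eq:fixed}
\QQ(|\mathcal L\cap S_T|\ge j)\le2^n\Big(\frac{2L\ell}\mu\Big)^j+Ke^{-\mu/(8L)}.
\end{equation}
With random cells, suppose that $\mu\le n\le m$. There are numbers $f_k$ with $\log f_k\ge\log m-n_k\Lambda-Cn$ such that, for every integer $v\ge1$,
\begin{equation}\label{eq:random}
\QQ(\mathcal L\cap S_k\ne\emptyset\text{ for all }k\in T)\le\prod_{k\in T}\frac{2\ell\binom{n_k+v}{n_k}}{f_k}+\sum_{k\in T}e^{-f_k/8}+K\Big(\frac{eL\mu}v\Big)^v .
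\end{equation}
\end{lemma}

\begin{proof}
Given $(z,\phi^*)$, the rows of $\bX'$ belonging to $S_T$ and to the noise have density
\begin{equation}\label{eq:density}
\prod_{k\in T}H(\mathcal C_{z_k})^{-n_k}\,\mathbf 1\{X_i'\in\mathcal C_{z_k}\text{ for all }i\in S_k\}
\end{equation}
with respect to a product of copies of $H$. We say that vertex $i$ is in a cell if $X_i'$ is.

With fixed cells, Eq.~\eqref{eq:density} shows that, given $\mathcal G$, the blocks in $T$ are mapped by independent uniform injections into the vertices of their cells. By Chernoff's bound, each cell has at least $\mu/(2L)$ vertices, except with probability $e^{-\mu/(8L)}$. When this holds for all cells, any $j$ specified vertices of these blocks all land in $\mathcal L$ with conditional probability at most $(2L\ell/\mu)^j$. A union bound gives Eq.~\eqref{eq:fixed}.

With random cells, the prior on $z$ cancels the weights in Eq.~\eqref{eq:density}. Given $\mathcal G$, the pairs $(z_k,S_k)$ are thus independent. Each is uniform on the set $\mathcal W_k$ of pairs consisting of a point $y\in\mathcal Z_k$ and a set of $n_k$ vertices in $\mathcal C_y$.

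Let $F_k$ count the cells indexed by $\mathcal Z_k$ that contain at least $n_k$ noise vertices, and put $f_k=\EE F_k$. Then $|\mathcal W_k|\ge F_k$. Increasing functions of distinct multinomial counts are negatively associated, and sums of negatively associated indicators obey the Chernoff bounds \cite{dr}. Therefore $\QQ(|\mathcal W_k|<f_k/2)\le e^{-f_k/8}$. Also, the true cell $\mathcal C_{z_k}$ contains more than $v$ noise vertices with probability at most $(eL\mu/v)^v$. Finally, $\mathcal L$ meets at most $\ell$ cells. Hence at most $\ell\binom{n_k+v}{n_k}$ members of $\mathcal W_k$ both meet $\mathcal L$ and use a cell with at most $n_k+v$ vertices. These three facts give Eq.~\eqref{eq:random}.

It remains to bound $f_k$. The balls of radius $3D^{-1/2}$ about $\mathcal Z_k$ cover a set of $H$-measure at least $n^{-s}/L$, so
\[
|\mathcal Z_k|\ge cn^{-s}D^{s/2}=cn^{-s}m/\mu\ge cn^{-s-1}m .
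\]
A cell of measure $h\le1/2$ contains exactly $n_k$ noise vertices with probability at least
\[
(mh/n_k)^{n_k}(1-h)^m\ge\big(\mu/(Ln)\big)^{n_k}e^{-2L\mu}\ge e^{-n_k\Lambda-Cn}.
\]
Multiplying these bounds completes the proof.
\end{proof}

Under $\QQ$ the law of $G_2$ depends on $\Theta$ only through $\bX'$. Lemma \ref{lem:hide} therefore applies to the output of a procedure whose message is held fixed.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Part i.} Fix a small $\alpha>0$, and apply Lemma \ref{lem:swap} with $r^2=\alpha\Lambda/D=o(1)$ and $j=\lceil\alpha^{s/2}\psi/(2L)\rceil$. As $\liminf\psi>0$, we have $j\asymp\psi$ and $\log(n_1/6j)\sim\Lambda$. Since $\beta=O(\psi)$, the lemma gives
\[
\PP(\err\le j/2\mid\mathcal A)\le C\alpha+o(1),
\]
with $C$ independent of $\alpha$. The number of noise positions in $\ball(z_1,r)$ is binomial with mean at least $\alpha^{s/2}\psi/L$. By the Paley--Zygmund inequality, $\PP(\mathcal A)$ is bounded away from zero. By Chebyshev's inequality, it tends to one if $\psi\to\infty$. Both assertions follow on choosing $\alpha$ small.

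\emph{Part ii.} For the first assertion, use Lemma \ref{lem:swap} with $r=D^{-1/2}$ and $j=\lceil\alpha n\rceil$. For small $\alpha$ we have $\mu/L\ge2j$, so $\PP(\mathcal A)\to1$. The bound in the lemma is $C/\log(\pi_1/6\alpha)+o(1)$, which is less than $1/2$ for small $\alpha$.

For the second assertion, fix $\delta>0$ and use fixed cells with $T=[K]$ and $j=\lceil\delta n\rceil$. The right side of Eq.~\eqref{eq:fixed} is $e^{-nt_n}$ for some $t_n\to\infty$. Eq.~\eqref{eq:change} with $\tau=nt_n/2$ gives $\PP(|\hat S\cap S|\ge\delta n)\to0$.

\emph{Part iii.} The hypothesis on $\gamma$ implies $m/N\to1$. Use random cells with $T=\{k\}$ and $v=n$. Since $\Lambda\to\infty$, we have $\log f_k\ge\delta n\Lambda$ for some $\delta>0$. Moreover $\binom{n_k+n}{n_k}\le4^n$ and $(eL\mu/n)^n=e^{-n\Lambda+O(n)}$. The right side of Eq.~\eqref{eq:random} is therefore at most $e^{-cn\Lambda}$. Eq.~\eqref{eq:change} with $\tau=cn\Lambda/2$ gives $\PP(\hat S\cap S_k\neq\emptyset)\to0$. This probability is an average over admissible values of $z$, so for each $n$ some admissible $z$ satisfies the same bound.
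\end{proof}

\subsection{Thresholds for the number of noise vertices}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
With $x=m/n$, we have
\[
\mu/n=x(1+x)^{-s/2}\Delta^{-s/2}.
\]

Let $s<2$. For $x\le1$ this is at most $\Delta^{-s/2}$, and for $x\ge1$ it is of order $(x/\Delta^{s/(2-s)})^{1-s/2}$. Thus $\mu=o(n)$ exactly when $x=o(\Delta^{s/(2-s)})$. In that case $\log N=O(\log n)$, so $\gamma\to0$ and Theorem \ref{thm:upper} applies. Otherwise Theorem \ref{thm:lower}.ii applies along a subsequence.

Let $s=2$. Then $\Lambda=\log\Delta+\log(1+1/x)$, so $\mu=o(n)$. The first condition in part ii gives $\limsup\gamma<\pi_{\min}$, and Theorem \ref{thm:upper} applies. The second gives $x\to\infty$ and $\liminf\gamma>\pi_{\min}$. A consistent procedure remains consistent if outputs of size greater than $2n$ are replaced by the empty set, and its output meets every block with high probability. This contradicts Theorem \ref{thm:lower}.iii.

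Let $s>2$. Then $\Lambda\ge(\frac s2-1)\log(N/n)+\frac s2\log\Delta$. Hence $\mu=o(n)$, and
\[
\gamma\le\frac{\log n}{n\Lambda}+\frac2{(s-2)n}\to0 .
\]
Theorem \ref{thm:upper} applies for every $m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here $\mu\asymp n^\chi$, where $\chi=\zeta-\frac s2(a+\max(\zeta,1)-1)<1$. Thus $\Lambda\asymp\log n=o(D)$ and $\gamma\to0$. The stated condition is equivalent to $\chi<0$. If it holds, then $\psi\to0$ and Theorem \ref{thm:upper} gives exactness. If it fails, then $\psi\to\infty$ and Theorem \ref{thm:lower}.i rules exactness out.
\end{proof}

\subsection{Thresholds for vertex nomination}

In this section $\nu=1$, so $D=N$. For a pair $e$ of vertices of $G_1$ in blocks $k$ and $l$, write $\mathcal I_e=\mathcal I_{kl}$ and
\[
\iota_e(a,a')=\log\frac{\PP(\chi_1=a\mid\chi_2=a')}{\PP(\chi_1=a)},\qquad a,a'\in\{0,1\},
\]
where $\chi_1,\chi_2$ are Bernoulli$(B^0_{kl})$ with correlation $\rho$. These functions are bounded, and $\mathcal I_{kl}>0$, because $\rho$ and $B^0_{kl}$ lie in $(0,1)$.

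\begin{proof}[Proof of Theorem \ref{thm:vn}.i]
Using the codegree dissimilarity of \cite{zlz}, call vertices $i,j$ of $G_2$ \emph{close} if
\[
\max_{l\ne i,j}\big|(\bA^2)_{il}-(\bA^2)_{jl}\big|\le5\sqrt{N\log N}.
\]
An injection $\phi:[n]\to[N]$ is a \emph{candidate} if it sends each block to a set of pairwise close vertices. The scheme finds a candidate $\hat\phi$ maximizing
\[
\Gamma(\phi)=\sum_e\iota_e\big(A^{(1)}_e,A_{\phi(e)}\big),
\]
and ranks $\hat\phi(u)$ first for each $u$. Replacing $\bB^0$ by $\bB$ in the definitions of $\iota_e$ and $\mathcal I_e$ changes every sum over pairs by $O(n)$. We make this replacement for the analysis, so that $\hat\phi$ maximizes $\Gamma$ to within $O(n)$.

\medskip\noindent\emph{Step 1: closeness.}
With high probability $\hat\Sigma=\bX^\top\bX/N\succeq\sigma^2I_d/2$. Given $\bX$, each off-diagonal entry of $\bA^2$ is a sum of independent indicators. By Hoeffding's inequality, with high probability,
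\[
\big|(\bA^2)_{il}-NX_i^\top I_{p,q}\hat\Sigma I_{p,q}X_l\big|\le2\sqrt{N\log N}+2\qquad\text{for all }i\ne l.
\]
Vertices with equal positions are then close, so $\phi^*$ is a candidate. Conversely, if $i,j$ are close, then $y=I_{p,q}\hat\Sigma I_{p,q}(X_i-X_j)$ satisfies $|y^\top X_l|\le10\sqrt{\log N/N}$ for $l\ne i,j$. Averaging squares over $l$ gives $(\sigma^2/2-2\kappa^2/N)\|y\|^2\le100\log N/N$. Hence $\|X_i-X_j\|\le r_N:=C\sqrt{\log N/N}$.

\medskip\noindent\emph{Step 2: counting.}
For $J_0\subset[n]$, let $\mathcal D(J_0)$ be the set of injections that send exactly $J_0$ to noise vertices, and send each block to a set of latent diameter at most $r_N$. These sets depend only on $(\phi^*,\bX)$, and by Step 1 their union contains all candidates. Let $T(J_0)$ be the set of blocks contained in $J_0$. Let $M$ be the largest number of vertices with positions in a ball $\ball(X_i,r_N)$. To specify an injection, choose first the images outside $J_0$, then one image for each block in $T(J_0)$, and then the remaining images. This gives
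\[
|\mathcal D(J_0)|\le n^nN^{|T(J_0)|}M^{|J_0|}.
\]
Given $X_i$, the number of other noise positions in $\ball(X_i,r_N)$ is binomial with mean at most $LNr_N^s$. If $s\le2$, Chernoff's bound and a union bound give $M\le n+CN^{1-s/2}\log N$ with high probability. If $s>2$, fix an integer $h>2/(s-2)$. Then $N(LNr_N^s)^h\to0$, so with high probability each of these balls contains at most $h$ noise positions. In that case $M\le n+h$, and $\mathcal D(J_0)$ is empty unless $T(J_0)=\emptyset$. Under the assumed bounds on $m$, it follows that, uniformly over nonempty $\mathcal D(J_0)$,
\begin{equation}\label{eq:count}
\log|\mathcal D(J_0)|\le o(n^2)+\begin{cases}(1-s/2)\,|J_0|\log N,&s<2,\\ |T(J_0)|\log N,&s=2,\\ 0,&s>2.\end{cases}
\end{equation}

\medskip\noindent\emph{Step 3: comparison with $\phi^*$.}
Condition on $(\phi^*,\bX)$. For $\phi\in\mathcal D(J_0)$, let $J=\{u:\phi(u)\ne\phi^*(u)\}\supset J_0$. Only pairs meeting $J$ contribute to $\Gamma(\phi)-\Gamma(\phi^*)$. We claim that, with high probability, for all $J_0$ and all $\phi\in\mathcal D(J_0)$,
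\begin{align}
\sum_{e\cap J_0\ne\emptyset}\iota_e\big(A_e^{(1)},A_{\phi(e)}\big)&\le\log|\mathcal D(J_0)|+n,\label{eq:a}\\
\sum_{e\cap J\ne\emptyset,\ e\cap J_0=\emptyset}\iota_e\big(A_e^{(1)},A_{\phi(e)}\big)&\le Cn^{7/4},\label{eq:b}\\
\sum_{e\cap J\ne\emptyset}\iota_e\big(A_e^{(1)},A_{\phi^*(e)}\big)&\ge\sum_{e\cap J\ne\emptyset}\mathcal I_e-n^{7/4}.\label{eq:c}
\end{align}
The entries of $\bA$ in Eq.~\eqref{eq:a} have a noise endpoint and are independent of $G_1$. As $\EE\exp\iota_e(A_e^{(1)},a')=1$ for each fixed $a'$, the exponential of the left side has mean one. By Markov's inequality and a union bound, Eq.~\eqref{eq:a} fails with probability at most $2^ne^{-n}$.

In Eq.~\eqref{eq:b}, a term with $\phi(e)\ne\phi^*(e)$ has independent arguments, and so has nonpositive mean by Jensen's inequality. In the remaining terms $\phi$ swaps the true images of the two endpoints, and there are at most $n/2$ of these. The sum is a function of the independent pairs $(A_e^{(1)},A_{\phi^*(e)})$, each of which affects at most two terms. By the bounded differences inequality, it exceeds its mean by $n^{7/4}$ with probability at most $e^{-cn^{3/2}}$. The sum depends on $\phi$ only through $J_0$ and the restriction of $\phi$ to $[n]\setminus J_0$, for which there are at most $(n+1)^n$ choices. This proves Eq.~\eqref{eq:b}. Eq.~\eqref{eq:c} follows from Hoeffding's inequality and a union bound over the $2^n$ sets $J$.

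\medskip\noindent\emph{Step 4: conclusion.}
Extend $\Phi$ to $x\in\prod_k[0,\pi_k]$ by
\[
\Phi(x)=\frac12\sum_{k,l}\big[\pi_k\pi_l-(\pi_k-x_k)(\pi_l-x_l)\big]\mathcal I_{kl},
\]
using the nominal values of $\mathcal I_{kl}$. Then $\Phi(T)$ is the value at the corner $x_k=\pi_k\mathbf 1\{k\in T\}$. The extension is nondecreasing and concave in each coordinate separately. With $\varphi=\min_{T\neq\emptyset}\Phi(T)/\pi(T)>0$, the function $\Phi(x)-\varphi\sum_kx_k$ is nonnegative at every corner of the box, and hence everywhere in it.

Now let $J$ and $J_0$ correspond to $\hat\phi$, and let $x_k$ be $\pi_k$ times the fraction of block $k$ that lies in $J$. Then $\sum_{e\cap J\ne\emptyset}\mathcal I_e=n^2\Phi(x)+o(n^2)$. Since $\Gamma(\hat\phi)\ge\Gamma(\phi^*)-O(n)$, Eqs.~\eqref{eq:a}--\eqref{eq:c} give
\[
\varphi\,n|J|-o(n^2)\le n^2\Phi(x)\le\log|\mathcal D(J_0)|+o(n^2).
\]
We combine this with Eq.~\eqref{eq:count}. If $s<2$, the hypothesis says that $\limsup(1-s/2)n^{-1}\log N<\varphi$, so $|J|=o(n)$. If $s=2$, monotonicity gives $\Phi(x)\ge c_2|T(J_0)|$. The hypothesis then forces $T(J_0)=\emptyset$, and again $|J|=o(n)$. If $s>2$, the conclusion $|J|=o(n)$ is immediate.
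\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vn}.ii]
Let $T$ attain the minimum defining $c_1$ if $s<2$, or $c_2$ if $s=2$. Disguise these blocks using fixed cells in the first case and random cells in the second. Extend $\QQ$ to $G_1$ by generating its edges independently, given $(\Theta,G_2)$, as follows.
\begin{itemize}
\item[i.] If $e$ has no endpoint in a block of $T$, then $A_e^{(1)}$ has the same conditional law given $A_{\phi^*(e)}$ as under $\PP$.
\item[ii.] Otherwise $A_e^{(1)}$ is an independent Bernoulli variable whose mean is the corresponding entry of $\bB^0$.
\end{itemize}
Under $\QQ$, the law of $(G_1,G_2)$ depends on $\Theta$ only through $\mathcal G$. Thus Lemma \ref{lem:hide} applies to lists computed from both graphs.

The log-likelihood ratio is now $Z+Z'$, where $Z'$ has one term for each pair $e$ touching a block of $T$. Under $\PP$ and given $\Theta$, these terms are independent and bounded, with means $\mathcal I_e+o(1)$. Hence $Z'=n^2\Phi(T)+o_\PP(n^2)$. By Eq.~\eqref{eq:Z}, $\PP(Z>n^{3/2})\to0$. Therefore, for any fixed $\delta>0$ and any events $E$,
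\begin{equation}\label{eq:transfer}
\QQ(E)\le e^{-(\Phi(T)+\delta)n^2}\quad\text{implies}\quad\PP(E)\to0 .
\end{equation}

Let $0<\alpha<\pi_{\min}$, and let $E$ be the event that fewer than $\alpha n$ vertices $u$ have $\phi^*(u)$ ranked beyond $e^{\alpha n}$. Let $\mathcal L$ be the union of the first $\lfloor e^{\alpha n}\rfloor$ entries of the $n$ rank lists, so that we may take $\ell=ne^{\alpha n}$. On $E$, the set $\mathcal L$ contains at least $|S_T|-\alpha n$ vertices of $S_T$, and it meets every block.

If $s<2$, then $\log\mu=(1-s/2)\log m+o(1)\ge(\Phi(T)/\pi(T)+\delta')n$ for some $\delta'>0$. For small $\alpha$, Eq.~\eqref{eq:fixed} gives
\[
-\log\QQ(E)\ge\big(\pi(T)-\alpha\big)\Big(\frac{\Phi(T)}{\pi(T)}+\delta'-\alpha\Big)n^2-o(n^2),
\]
and the coefficient of $n^2$ exceeds $\Phi(T)$.

If $s=2$, then $\mu\to1$ and $\Lambda\sim\log n$. Thus $\log f_k\ge(c_2+\delta')n^2$ for some $\delta'>0$. Taking $v=n^3$ in Eq.~\eqref{eq:random}, we obtain
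\[
-\log\QQ(E)\ge|T|(c_2+\delta')n^2-O(n\log n)=\big(\Phi(T)+|T|\delta'\big)n^2-o(n^2).
\]

In both cases Eq.~\eqref{eq:transfer} gives $\PP(E)\to0$. For $s<2$ this holds at $z=z^0$. For $s=2$ it holds on average over admissible $z$, and hence along some admissible sequence.
\end{proof}

\end{document}
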